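# Cutting plane algorithms on generalized Mycielski graphs: a threshold at three levels

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the size of branch-and-cut proofs of the chromatic number of the generalized Mycielski graphs. For graphs with $n$ vertices, at least three levels and chromatic number at least 10, we show that every proof has size $2^{n^{\Omega(1)}}$. The bound holds for the assignment model and for the three symmetry-breaking models of Méndez-Díaz and Zabala. It allows arbitrary integer disjunctions and split cuts, and grants for free a complete description of the symmetry-breaking polytope and of the stable set polytope of each color. With two levels, that is, for the classical Mycielski graphs, we show that branching on variables gives proofs of size $n^{O(\log n\log\log n)}$.

*Keywords:* Graph coloring; Integer programming; Cutting plane algorithms; Symmetry breaking; Mycielski graphs; Proof complexity

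## 1. Introduction

An exact coloring algorithm has to prove that no coloring with fewer colors exists. Méndez-Díaz and Zabala [14] identified color symmetry as an obstacle to doing this with cutting planes. They proposed three models that order the colors, and strengthened them with facet-defining inequalities. On one family of DIMACS benchmarks their algorithm makes almost no progress: its bound stops at 3 on all eleven *Insertions* instances [14, Table 7]. We ask whether better cuts, branching rules or descriptions of the color order could handle the construction behind these instances.

Given a graph $G=(V,E)$ and $r\geq1$, the graph $M_r(G)$ has the vertices $(v,i)$, for $v\in V$ and $0\leq i<r$, and one further vertex, the *apex*. Call two nonnegative integers *close* if they differ by one or are both zero. Then $(u,i)$ and $(v,j)$ are adjacent if $\{u,v\}\in E$ and $i,j$ are close, and the apex is adjacent to every $(v,r-1)$. The *generalized Mycielski graphs* with $r$ levels are
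$$G_{r,2}=K_2,\qquad G_{r,k+1}=M_r(G_{r,k}).$$
Stiebitz [19] proved that $\chi(G_{r,k})=k$; see also [15]. The classical Mycielski graphs have $r=2$. The Insertions instances are Mycielski graphs with inserted vertices, and the numbers of vertices and edges listed in [14] for $\ell$-Insertions_$i$ are those of $G_{\ell+2,i+1}$.

We prove that, for $r\geq3$ and $k\geq10$, branch-and-cut with split cuts needs size $2^{n^{\Omega(1)}}$ on $G_{r,k}$ in every model of [14], even from a very strong initial relaxation. The condition on $r$ is sharp, since for $r=2$ we construct proofs of quasi-polynomial size. These results are asymptotic. They give no numerical bound for the eleven benchmark instances, which have $k\leq7$.

Exponential lower bounds were obtained for cutting planes by Pudlák [16] and for general branch-and-bound by Gläser and Pfetsch [11]. They concern the clique–coloring program, in which the graph itself is unknown. Other bounds cover certain random formulas, formulas composed with gadgets and a binary encoding of the clique problem [6,10,11]. For coloring a given random graph, exponential bounds hold for resolution [1] and polynomial calculus [5]. We know of no earlier superpolynomial lower bound for branch-and-cut on generalized Mycielski graphs. For $r=2$, short proofs are known in systems that can recolor a hypothetical solution [3,20]. Our upper bound needs only branching.

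The lower bound uses the lifting theorem of Garg, Göös, Kamath and Sokolov [10] and the interpolation theorem of [11]. Our task is to find their kind of hard problem inside a prescribed graph. We first fold $G_{r,k}$, in the spirit of the snake embeddings of [4,7]. We then encode the hard problem as a search for a common zero of two privately held maps, as in the fixed point problems of [9,17]. Finally, we convert these maps into color assignments on two *fixed* complementary sets of vertices. This lets us respect the assignment equations and the color order.

Section 2 describes the models and states the two theorems. Section 3 contains the folding, and Section 4 the color assignments. The lower bound is proved in Section 5 and the upper bound in Section 6. Section 7 lists open questions.

We use the following notation. We write $G\to H$ if there is a homomorphism from $G$ to $H$. The *join* $G\vee H$ consists of disjoint copies of $G$ and $H$ and all edges between them, and $K_0$ is the empty graph. In $M_r(G)$, the vertex $(v,i)$ has *level* $i$ and the apex has level $r$. The stable set polytope of $G$ is $\mathrm{STAB}(G)$. We put $[m]=\{1,\dots,m\}$, use $|\cdot|$ for the Euclidean norm, and take logarithms to base 2.

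## 2. Integer programming formulations

### 2.1. The four models

Label the vertices of $G$ by $1,\dots,n$ in any order. For $i,j\in[n]$, the binary variable $x_{ij}$ says that vertex $i$ has color $j$, and $w_j$ says that color $j$ is available. The assignment model $\mathscr{SCP}$ minimizes $\sum_jw_j$ subject to
$$\sum_{j=1}^n x_{ij}=1\qquad\forall i\in V,\tag{1}$$
$$x_{ij}+x_{i'j}\leq w_j\qquad\forall\{i,i'\}\in E,\ j\in[n].\tag{2}$$
The models of [14] add the following *ordering constraints*.

- $\mathscr{CP}$ puts the used colors first: $w_j\leq\sum_ix_{ij}$ and $w_j\geq w_{j+1}$.
- $\mathscr{CP}1$ sorts the classes by size: $w_j\leq\sum_ix_{ij}$ and $\sum_ix_{ij}\geq\sum_ix_{i,j+1}$.
- $\mathscr{CP}2$ sorts them by their smallest vertex: $x_{ij}=0$ for $j>i$, and $x_{ij}\leq\sum_{l=j-1}^{i-1}x_{l,j-1}$ for $2\leq j\leq i$.

In the last family we have included the case $j=i$, which can only strengthen the model.

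### 2.2. A strong relaxation

Fix one of the four models. Let $\mathscr A$ be the convex hull of the binary points satisfying (1), the inequalities $x_{ij}\leq w_j$, and the ordering constraints of that model. Write $x_{\cdot j}$ for column $j$ of $x$, and define
$$\mathscr R_q(G)=\operatorname{conv}\Big\{(x,w)\in\mathscr A:\ w\in\{0,1\}^n,\ \sum_jw_j\leq q,\ x_{\cdot j}\in w_j\,\mathrm{STAB}(G)\ \ \forall j\Big\}.$$
This polytope has an integer point if and only if $\chi(G)\leq q$. It is contained in the LP relaxation of the model with the objective bounded by $q$.

Every inequality that is valid for $\mathscr A$ holds on $\mathscr R_q(G)$. Examples are the Block Color inequalities of [14] for $\mathscr{CP}$ and the full orbitope description [12] for $\mathscr{CP}2$. Every stable set inequality also holds in each color, so the relaxation is at least as strong as the fractional chromatic number.

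### 2.3. Proofs and their size

A *proof of* $\chi(G)>q$ is a rooted binary tree. Each inner node branches on a disjunction
$$\pi^{\top}(x,w)\leq\pi_0\quad\text{or}\quad\pi^{\top}(x,w)\geq\pi_0+1,$$
where $\pi$ and $\pi_0$ are integral and of any magnitude. At each leaf, no point of $\mathscr R_q(G)$ satisfies all the inequalities on the path from the root. The *size* of the proof is its number of leaves.

This definition covers cutting planes [2,11]. A *split cut* is an inequality valid on both sides of such a disjunction; Chvátal–Gomory and lift-and-project cuts are special cases. To simulate it, scale it to integer data and branch on it. In the child where it is violated, branch on the disjunction that justifies it, which produces two leaves. Thus a branch-and-cut run gives a proof whose size is linear in its number of nodes and split cuts.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $r\geq3$, $k\geq10$ and $1\leq t\leq k/10$ be integers, and let $n$ be the number of vertices of $G_{r,k}$. For each of the four models and every vertex labeling, every proof of $\chi(G_{r,k})>k-t$ has size at least*
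$$\frac1n\,2^{\,c\,n^{c/t}/\log n}.$$

For $t=1$ the bound is $2^{n^{\Omega(1)}}$, uniformly in $r$ and $k$. In particular, it applies to the sequence $G_{3,k}$. For fixed $k\geq10$ and growing $r$, even proving $\chi>k-\lfloor k/10\rfloor$ requires size $2^{n^{\Omega(1)}}$.

**Theorem 2.** *For every assignment of $k-1$ colors to the vertices of $G_{2,k}$, a monochromatic edge can be found by adaptively reading the colors of at most $k(k+1)/2$ vertices. In each of the four models, $\chi(G_{2,k})>k-1$ has a proof of size $n^{O(\log n\log\log n)}$ that branches only on variables. It uses only (1), (2), the variable bounds and $\sum_jw_j\leq k-1$.*

## 3. The generalized Mycielski graphs

### 3.1. Basic properties

If $G\to H$, then $M_r(G)\to M_r(H)$, by applying the homomorphism on each level. We also have
$$M_r(G)\to G\vee K_1,\qquad M_r(G\vee H)\to M_r(G)\vee H.\tag{3}$$
The first map forgets the levels and sends the apex to $K_1$. The second forgets only the levels of the vertices of $H$.

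The first relation gives $G_{r,a+2}\to G_{r,a}\vee K_2$. Applying $M_r$ another $b-2$ times and using the second relation, we obtain
$$G_{r,a+b}\to G_{r,a}\vee G_{r,b}\qquad(a,b\geq2).\tag{4}$$

The following representation is standard [15,18]. We include the estimate that we need.

**Proposition 1.** *There is a map $P$ from the vertices of $G_{R,10}$ to the unit sphere of $\mathbb R^9$ such that $|P(a)+P(a')|\leq4\pi/R$ for every edge $\{a,a'\}$.*

**Proof.** Map $K_2$ to $\pm1\in\mathbb R$. Given a unit vector map $P$ for $G$, put $\varphi_i=i\pi/(2R)$. Send the vertex $(v,i)$ of $M_R(G)$ to $(\cos\varphi_i\,P(v),\,(-1)^i\sin\varphi_i)$, and the apex to $(0,(-1)^R)$. By the triangle inequality, the largest norm of a sum over an edge increases by at most $\pi/(2R)$. Repeat this eight times. □

### 3.2. Folding

The next proposition exchanges one color for additional levels. Its gain vanishes when $r=2$.

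**Proposition 2.** *Let $r\geq2$, $b\geq1$, $p=\lfloor(b-1)/3\rfloor$ and $b'=b+(r-2)(2p+1)$. For every graph $G$,*
$$M_r(M_b(G))\to M_{b'}(G)\vee K_1.$$

**Proof.** Every vertex other than the outer apex has the form $(g,j)$, where $g$ is a vertex of $M_b(G)$ and $0\leq j<r$. Its *position* is $(i,j)$, where $i\in\{0,\dots,b\}$ is the level of $g$. The positions of adjacent vertices are close in both coordinates.

Send to $K_1$ the outer apex and all vertices with $i\equiv1\pmod3$ and $j\leq r-2$. These form a stable set.

Put $a_\mu=r-1+\mu(2r-1)$ for $0\leq\mu\leq p$. Define a new level $\ell$ on the remaining positions as follows.

- $\ell(0,j)=j$.
- $\ell(3\mu+1,r-1)=a_\mu$ for $0\leq\mu\leq p$.
- For $0\leq\mu<p$ and $e\in\{1,2\}$,
$$\ell(3\mu+1+e,j)=\begin{cases}a_\mu+r-1-j&\text{if }r-1-j\equiv e\pmod2,\\ a_\mu+r+j&\text{otherwise.}\end{cases}$$
- $\ell(3p+1+e,j)=a_p+e$ for $1\leq e\leq b-3p-1$.

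Since $a_p+b-3p-1=b'$, we have $0\leq\ell\leq b'$, and $\ell=b'$ whenever $i=b$.

We claim that the ends of each remaining edge receive close values of $\ell$. Let their positions be $(i,j)$ and $(i',j')$, with $i\leq i'$. The claim is immediate if $i=i'=0$ or $i\geq3p+1$. The other cases, with $0\leq\mu<p$, are these.

(a) The positions are $(0,r-2)$ and $(1,r-1)$. The values are $r-2$ and $r-1$.

(b) They are $(3\mu+1,r-1)$ and $(3\mu+2,r-2)$. The values are $a_\mu$ and $a_\mu+1$.

(c) They are $(3\mu+2,j)$ and $(3\mu+3,j')$. If $|j-j'|=1$, the same line of the displayed formula applies to both, and the values differ by one. If $j=j'=0$, different lines apply, and the values are $a_\mu+r-1$ and $a_\mu+r$ in some order.

(d) They are $(3\mu+3,r-2)$ and $(3\mu+4,r-1)$. The values are $a_{\mu+1}-1$ and $a_{\mu+1}$.

Send every vertex with $\ell=b'$ to the apex of $M_{b'}(G)$. Every other remaining vertex has the form $((v,i),j)$, and we send it to $(v,\ell(i,j))$. By the claim, this map preserves edges. □

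**Proposition 3.** *Under the hypotheses of Theorem 1, there is an integer $R\geq n^{1/(72t)}$ such that*
$$G_{r,k}\to\underbrace{G_{R,10}\vee\dots\vee G_{R,10}}_{t\text{ copies}}\vee K_{k-10t}.$$

**Proof.** For $b\geq3$ we have $2p+1\geq(2b-3)/3\geq b/3$. Since $r\geq3$, Proposition 2 then gives
$$b'\geq\frac{r+1}{3}\,b\geq r^{1/4}b.$$
Start with $b=r$ and use (3). By induction on $s\geq1$, there is an integer $R\geq r^{s/4}$, depending only on $r$ and $s$, such that $M_r^s(G)\to M_R(G)\vee K_{s-1}$ for every $G$. Eight applications, again with (3), give
$$G_{r,8s+2}\to G_{R,10}\vee K_{8s-8}.$$

Take $s=\lfloor(k/t-2)/8\rfloor\geq1$. Then $t(8s+2)\leq k<18st$. By (3) and (4), $G_{r,k}$ maps to the join of $t$ copies of $G_{r,8s+2}$ and a clique of size $k-t(8s+2)$. This gives the required homomorphism. Finally, $n\leq r^k$, so $R\geq r^{k/(72t)}\geq n^{1/(72t)}$. □

## 4. A hard family of color assignments

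### 4.1. A search problem on a grid

Let $h\geq3$. Divide a rectangle $Q\subset\mathbb C$, centered at the origin, into $h$ columns and $h+1$ rows of unit cells. Each unit side $e$ carries a bit $z_e$. The bits on the left and bottom borders are fixed to 0, and those on the right and top borders to 1. The $N=2h^2-1$ interior bits form the input $z$.

The *circulation* of a cell is
$$z_{\rm bottom}+z_{\rm right}-z_{\rm top}-z_{\rm left}.$$
The circulations add up to $(h+1)-h=1$. Hence some cell is *unbalanced*, meaning that its circulation is nonzero. Let $S_h$ be the problem of finding such a cell.

Following [10], a *dag* for a search problem is a rooted acyclic digraph of out-degree at most two, with a set of inputs attached to each node. The root carries all inputs, and the set of each inner node is covered by the sets of its children. Each leaf has an answer that is correct throughout its set. The *size* of a dag is its number of nodes. The *width* of a problem on $\{0,1\}^N$ is the least $d$ for which it has a dag whose sets are subcubes fixing at most $d$ bits.

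**Proposition 4.** *The width of $S_h$ exceeds $h/3$.*

**Proof.** We use the usual adversary for the pigeonhole principle. A partial matching between rows and columns defines a subcube. If row $i$ is matched to column $j$, the vertical sides of row $i$ get 0 to the left of the center of cell $(i,j)$ and 1 to its right. The horizontal sides of column $j$ get 0 below that point and 1 above it. This agrees with the border values. A cell whose row and column are both matched is balanced, whether or not they are matched to each other.

Suppose that there is a dag of width $d\leq h/3$. We walk from the root, keeping a matching of size at most $d$ whose subcube lies in the set of the current node. Initially the matching is empty.

At an inner node, add at most $2d$ pairs so as to fix every bit fixed by either child. This is possible because $3d\leq h$. The resulting subcube lies in the set of one child. Move there, and keep at most $d$ pairs that fix its bits.

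At a leaf, add at most two pairs so that the row and column of its answer are matched. This is possible because $d+2\leq h$. The answer is then a balanced cell, a contradiction. □

We now divide the input between two parties. Let $X=[m]^N$ and $Y=(\{0,1\}^m)^N$. A pair $(\sigma,\tau)\in X\times Y$ defines the input $z(\sigma,\tau)$ whose bit $e$ is entry $\sigma_e$ of the string $\tau_e$. A *triangle* is a set
$$\{(\sigma,\tau):F(\sigma)>F'(\tau)\},$$
where $F$ and $F'$ are arbitrary real functions. Every rectangle $X'\times Y'$ is a triangle. So is its intersection with a triangle: make $F$ sufficiently small outside $X'$ and $F'$ sufficiently large outside $Y'$.

**Theorem A** (Garg, Göös, Kamath and Sokolov [10]). *Let $m=N^\Delta$, where $\Delta$ is a sufficiently large absolute constant. Let $S$ be a search problem of width $d$ on $\{0,1\}^N$. Every dag of triangles that solves $S$ on $z(\sigma,\tau)$, for $(\sigma,\tau)\in X\times Y$, has size $N^{\Omega(d)}$.*

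From now on, $m$ has this value, so $m=h^{O(1)}$.

### 4.2. A continuous version

For an interior side $e$, let $D_e$ be the interior of the union of its two cells.

**Proposition 5.** *There are a number $L_0=h^{O(1)}$ and $L_0$-Lipschitz maps $\Phi_z:\mathbb C\to\mathbb C$, for $z\in\{0,1\}^N$, such that:*

(a) *$|\Phi_z(v)-v|\leq L_0$ for all $v$;*

(b) *if $|\Phi_z(v)|<1$, then $v$ lies in the interior of an unbalanced cell;*

(c) *changing the bit $z_e$ changes $\Phi_z$ only on $D_e$.*

**Proof.** Parametrize each side $e$ by $\lambda\in[0,1]$, rightwards or upwards, and put $\Phi_z=\exp(2\pi\mathrm i\,z_e\lambda)$ on it. These definitions agree at the corners.

The corners of a balanced cell can be given integer heights whose increments along the sides are the four bits. Interpolate the heights bilinearly to a function $H$, and put $\Phi_z=\exp(2\pi\mathrm iH)$ on the cell. For each unbalanced pattern of four bits, fix any Lipschitz extension to the unit square. There are only sixteen patterns, so $\Phi_z$ is bounded and Lipschitz on $Q$ with absolute constants.

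On $\partial Q$, the map does not depend on $z$ and has winding number $(h+1)-h=1$. Therefore $\Phi_z(v)=v\exp\psi(v)$ on $\partial Q$ for a continuous complex function $\psi$. This function is $O(1)$-Lipschitz, satisfies $\operatorname{Re}\psi(v)=-\ln|v|\leq0$, and can be chosen with $|\psi|=O(h)$. For $v\in\partial Q$ and $\rho\geq1$, set
$$\Phi_z(\rho v)=\rho v\exp\big(\max(0,2-\rho)\,\psi(v)\big).$$
This extension is $h^{O(1)}$-Lipschitz, has modulus at least 1, and is the identity outside $2Q$. Properties (a)–(c) follow. □

We next replace $\Phi_{z(\sigma,\tau)}$ by two maps, each depending on only one of $\sigma$ and $\tau$. Identify $\mathbb C$ with $\mathbb R^2$, and write points of $\mathbb R^6$ as $y=(u,v)\in\mathbb R^4\times\mathbb R^2$.

**Proposition 6.** *There are a number $L$ with $2\leq L\leq h^{O(1)}$, $L$-Lipschitz maps*
$$\alpha_\sigma:\mathbb R^6\to\mathbb R^4\quad(\sigma\in X),\qquad\beta_\tau:\mathbb R^6\to\mathbb R^2\quad(\tau\in Y),$$
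*and a cell $o(y)$ for each $y\in\mathbb R^6$, such that for all $\sigma$, $\tau$ and $y=(u,v)$:*

(a) *$|\alpha_\sigma(y)-u|\leq1/10$ and $|\beta_\tau(y)-v|\leq1/10$;*

(b) *if $|\alpha_\sigma(y)|\leq1/L$ and $|\beta_\tau(y)|\leq1/L$, then $o(y)$ is unbalanced for $z(\sigma,\tau)$.*

**Proof.** Divide the interior sides into four types, according to their direction and the parity of the index of their grid line. The sets $D_e$ of one type are pairwise disjoint. Let $\delta_e(v)$ be the distance from $v$ to the complement of $D_e$. Define $\xi_\sigma:\mathbb R^2\to\mathbb R^4$ by
$$\xi_\sigma(v)_j=\sum_{e\text{ of type }j}\sigma_e\,\delta_e(v).$$
Each sum has at most one nonzero term. Hence $\xi_\sigma$ is $2m$-Lipschitz and $|\xi_\sigma|\leq m$.

By Proposition 5(c), changing $z_e$ changes $\Phi_z(v)$ by at most $2L_0\delta_e(v)$. The inputs $z(\sigma,\tau)$ and $z(\sigma',\tau)$ can differ at $e$ only if $\sigma_e\neq\sigma'_e$. Changing one bit at a time, we obtain
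$$|\Phi_{z(\sigma,\tau)}(v)-\Phi_{z(\sigma',\tau)}(v)|\leq2L_0\sum_e|\sigma_e-\sigma'_e|\,\delta_e(v)\leq4L_0\,|\xi_\sigma(v)-\xi_{\sigma'}(v)|.\tag{5}$$

On the set $Z=\{(\xi_\sigma(v),v):\sigma\in X,\ v\in\mathbb R^2\}$, put
$$\Gamma_\tau(\xi_\sigma(v),v)=\Phi_{z(\sigma,\tau)}(v)-v.$$
This map is well defined by (5), and its norm is at most $L_0$. For two points of $Z$, (5) also gives
$$|\Gamma_\tau(u,v)-\Gamma_\tau(u',v')|\leq4L_0|u-u'|+(8mL_0+L_0+1)|v-v'|.$$
A real Lipschitz function on a subset of a metric space extends to the whole space with the same constant [13]. Extend both coordinates of $\Gamma_\tau$ to $\mathbb R^6$ in this way, and truncate them to $[-L_0,L_0]$. Set
$$\tilde\alpha_\sigma(u,v)=u-\xi_\sigma(v),\qquad\tilde\beta_\tau(u,v)=v+\Gamma_\tau(u,v).$$

For some $\Lambda$ with $1\leq\Lambda\leq h^{O(1)}$, these maps are $\Lambda$-Lipschitz and differ from $u$ and $v$, respectively, by at most $\Lambda$. If both have norm at most $1/(3\Lambda)$ at $(u,v)$, then
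$$|\Phi_{z(\sigma,\tau)}(v)|=|\tilde\beta_\tau(\xi_\sigma(v),v)|\leq|\tilde\beta_\tau(u,v)|+\Lambda|\tilde\alpha_\sigma(u,v)|\leq\tfrac23.$$
In that case $v$ lies in the interior of an unbalanced cell.

It remains to rescale. Put
$$\alpha_\sigma(y)=\frac{\tilde\alpha_\sigma(10\Lambda y)}{10\Lambda},\qquad\beta_\tau(y)=\frac{\tilde\beta_\tau(10\Lambda y)}{10\Lambda},\qquad L=30\Lambda^2.$$
Let $o(u,v)$ be a cell containing $10\Lambda v$, or any cell if there is none. □

### 4.3. Assignments with nine colors

For $d\in\{2,3,4\}$, fix a regular simplex inscribed in the unit sphere of $\mathbb R^d$. Let $\kappa_d(\omega)$ be a vertex of this simplex having the largest inner product with $\omega$, with ties broken by a fixed rule. The simplex has inradius $1/d$, so this inner product is at least $|\omega|/d$. Consequently,
$$\kappa_d(\omega)=\kappa_d(\omega')\quad\Longrightarrow\quad|\omega+\omega'|\geq\frac{|\omega|+|\omega'|}{4}.\tag{6}$$
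Our nine colors are the five values of $\kappa_4$, the three values of $\kappa_2$, and a special color $*$.

**Proposition 7.** *Let $R\geq63L^2$. There are a partition $V_A\cup V_B$ of the vertices of $G_{R,10}$, a cell $o_a$ for each $a\in V_A$, and assignments $f_\sigma$ on $V_A$ and $g_\tau$ on $V_B$ of the nine colors, such that:*

(a) *for every $(\sigma,\tau)$, each monochromatic edge of $f_\sigma\cup g_\tau$ has color $*$ and joins a vertex $a\in V_A$ to $V_B$, and the cell $o_a$ is unbalanced for $z(\sigma,\tau)$;*

(b) *the vertices that receive $*$ for at least one pair $(\sigma,\tau)$ induce a bipartite graph.*

**Proof.** Take $P$ from Proposition 1 and put $\varepsilon=4\pi/R$, so that $\varepsilon\leq1/(5L^2)\leq1/20$. Write
$$P(a)=(u,v,\theta)\in\mathbb R^4\times\mathbb R^2\times\mathbb R^3.$$

Call $a$ *neutral* if $|\theta|<1/2$. A neutral vertex satisfies $\max(|u|,|v|)>3/5$. It receives the color $\kappa_4(u)$ if $|u|\geq|v|$, and $\kappa_2(v)$ otherwise.

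Every other vertex has the *role* $\kappa_3(\theta)$. Name the four roles $A^+,A^-,B^+,B^-$. By (6), adjacent vertices cannot have the same role. Attach a point $y\in\mathbb R^6$ and a color to each of these vertices as follows.

| Role | Point $y$ | Color |
|---|---|---|
| $A^+$ | $(u,-v)$ | $*$ if $\lvert\alpha_\sigma(y)\rvert\leq4L\varepsilon$, and $\kappa_4(\alpha_\sigma(y))$ otherwise |
| $A^-$ | $(-u,v)$ | $\kappa_4(-\alpha_\sigma(y))$ |
| $B^+$ | $(-u,v)$ | $*$ if $\lvert\beta_\tau(y)\rvert\leq4L\varepsilon$, and $\kappa_2(\beta_\tau(y))$ otherwise |
| $B^-$ | $(u,-v)$ | $\kappa_2(-\beta_\tau(y))$ |

Let $V_B$ consist of the vertices with role $B^+$ or $B^-$, and let $V_A$ contain the rest. Put $o_a=o(y)$ when $a$ has role $A^+$, and choose $o_a$ arbitrarily otherwise. The color $*$ occurs only on the two stable sets with roles $A^+$ and $B^+$, which proves (b).

To prove (a), take a monochromatic edge $\{a,a'\}$, and use primes for the data of $a'$. Suppose first that its color is a value of $\kappa_4$. By Proposition 6(a) and the signs in the table, this color is $\kappa_4(\omega)=\kappa_4(\omega')$, where the arguments used to color the two ends satisfy
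$$|\omega-u|\leq\tfrac1{10},\qquad|\omega'-u'|\leq\tfrac1{10}.$$

- Suppose that one end, say $a$, is neutral. Then $\omega=u$ and $|\omega|>3/5$, while $|\omega+\omega'|\leq\varepsilon+1/10\leq3/20$. This contradicts (6).
- Otherwise we may assume that $a$ has role $A^+$ and $a'$ has role $A^-$. Then $|y-y'|\leq\varepsilon$, so $|\omega+\omega'|=|\alpha_\sigma(y)-\alpha_\sigma(y')|\leq L\varepsilon$. Since $|\omega|>4L\varepsilon$, this again contradicts (6).

The same argument, with $v$, $\beta_\tau$ and the roles $B^\pm$, excludes the values of $\kappa_2$.

The color is therefore $*$, and we may assume that $a$ has role $A^+$ and $a'$ has role $B^+$. Again $|y-y'|\leq\varepsilon$. Hence
$$|\alpha_\sigma(y)|\leq4L\varepsilon\leq1/L,\qquad|\beta_\tau(y)|\leq5L\varepsilon\leq1/L.$$
Proposition 6(b) shows that $o_a$ is unbalanced. □

## 5. The lower bound

### 5.1. Interpolation

A *monotone real circuit* has input gates and gates that apply arbitrary nondecreasing functions $\mathbb R^2\to\mathbb R$. It *separates* two sets if it outputs 1 on one of them and 0 on the other.

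**Theorem B** (Gläser and Pfetsch [11, Theorem 4]). *Consider a system with integer data,*
$$Ap+C\zeta\leq a,\qquad Bp'+D\zeta\leq b,\qquad(p,p',\zeta)\in\{0,1\}^{\nu},$$
*where $C\leq0$ and $D\geq0$ entrywise. Suppose that a branch-and-bound tree with general integer disjunctions and $T$ leaves proves it infeasible. Then a monotone real circuit of size at most*
$$50(\nu+1)^2T^2\big[(\nu+2)^2\log(10\nu^3+3)\big]^{\log((4\nu+5)T)}$$
*separates the binary vectors $\zeta$ for which the first subsystem has a binary solution $p$ from those for which the second has a binary solution $p'$.*

This bound is $(\nu T)^{O(\log\nu)}$. It does not depend on the number of inequalities.

### 5.2. Proof of Theorem 1

Let $G=G_{r,k}$ and $q=k-t$, and suppose that $\chi(G)>q$ has a proof of size $T$.

Take $R$ from Proposition 3. Choose an absolute constant $C_0$ such that $63L^2\leq h^{C_0}$ for all $h\geq3$, and put $h=\lfloor R^{1/C_0}\rfloor$. If $h$ is below a given absolute constant, then $n^{1/(72t)}$ is bounded, and the asserted lower bound is at most 1 for small enough $c$. We may therefore assume that $h$ is large. We have
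$$h\geq\tfrac12\,n^{1/(72C_0t)}.\tag{7}$$

*Step 1: assignments on $G$.* Apply Proposition 7 to each of the $t$ copies of $G_{R,10}$, with the same pair $(\sigma,\tau)$ and disjoint sets of nine colors. Give each vertex of $K_{k-10t}$ its own color, and put these vertices in $V_A$. This uses a palette of $9t+(k-10t)=q$ colors.

Pull the partition, the assignments and the cells $o_a$ back to $G$ through the homomorphism of Proposition 3, keeping their names. Then the following hold.

(i) Every monochromatic edge of $f_\sigma\cup g_\tau$ joins a vertex $a\in V_A$ to $V_B$, and $o_a$ is unbalanced for $z(\sigma,\tau)$.

(ii) For each color, either its class is stable for every $(\sigma,\tau)$, or its class always lies in one fixed set that induces a bipartite graph.

*Step 2: fixing the color order.* The *profile* of $\sigma$ records, for each color, the size of its class under $f_\sigma$ and the smallest label in that class, or $\infty$ if it is empty. Define the profile of $\tau$ in the same way. Since $k=O(\log n)$, there are at most $(n+1)^{4k}=n^{O(\log n)}$ pairs of profiles. They partition $X\times Y$ into rectangles.

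Fix a nonempty rectangle $X'\times Y'$ of this partition. On it, the size and smallest label of every class of $f_\sigma\cup g_\tau$ are constant. Hence a single renaming of the colors makes all these assignments satisfy the ordering constraints of the model. After this renaming, the vector $\bar w$ indicating the used colors is constant on the rectangle, and $\sum_j\bar w_j\leq q$.

Let $\mathscr P_A$ be the convex hull of the incidence matrices of the $f_\sigma$, for $\sigma\in X'$. Define $\mathscr P_B$ from the $g_\tau$, for $\tau\in Y'$. Their product is the convex hull of the incidence matrices of the assignments $f_\sigma\cup g_\tau$. Therefore
$$(x,\bar w)\in\mathscr A\qquad\forall x\in\mathscr P_A\times\mathscr P_B.\tag{8}$$

*Step 3: a system to interpolate.* Introduce variables $\zeta_{aj}\in[0,1]$ for $a\in V_A$ and $j\in[n]$. Let $x_A$ and $x_B$ denote the two parts of $x$, and consider
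$$\begin{aligned}&x_A\in\mathscr P_A,&&x_{aj}-\zeta_{aj}\leq0&&\forall a\in V_A,\ j\in[n],\\ &x_B\in\mathscr P_B,&&x_{bj}+\zeta_{aj}\leq1&&\forall\{a,b\}\in E,\ a\in V_A,\ b\in V_B,\ j\in[n].\end{aligned}\tag{9}$$

We claim that every real solution of (9) satisfies $(x,\bar w)\in\mathscr R_q(G)$. By (8), it suffices to check that $x_{\cdot j}\in\bar w_j\,\mathrm{STAB}(G)$ for each $j$. If $\bar w_j=0$, the column is zero. If $\bar w_j=1$ and the class of color $j$ is always stable, the condition follows by convexity.

In the remaining case, (ii) shows that the column is supported on a bipartite induced subgraph. It satisfies the edge inequalities inside $V_A$ and inside $V_B$, by (i) and convexity. It satisfies those between $V_A$ and $V_B$ by (9). Edge inequalities and bounds describe the stable set polytope of a bipartite graph, so the claim follows.

Substituting $w=\bar w$ in the given proof thus yields a branch-and-bound tree for (9) with $T$ leaves. Describe $\mathscr P_A$ and $\mathscr P_B$ by integer inequalities. Then (9) has the form required by Theorem B, with $\nu\leq2n^2$. We obtain a separating circuit of size $(nT)^{O(\log n)}$. The first line of (9) is feasible when $\zeta$ is the all-ones vector. By monotonicity, the circuit outputs 1 on the set associated with the first line and 0 on the set associated with the second.

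*Step 4: a dag of triangles.* For $\sigma\in X'$, let $\zeta^\sigma$ be the incidence matrix of $f_\sigma$. For $\tau\in Y'$, put $\zeta^\tau_{aj}=0$ if $g_\tau$ gives color $j$ to a neighbor of $a$, and $\zeta^\tau_{aj}=1$ otherwise. The circuit outputs 1 on $\zeta^\sigma$ and 0 on $\zeta^\tau$.

We use the standard conversion of a circuit into a dag [10]. Attach to each gate $\gamma$ the triangle
$$\{(\sigma,\tau)\in X'\times Y':\gamma(\zeta^\sigma)>\gamma(\zeta^\tau)\}.$$
The output gate receives all of $X'\times Y'$. By monotonicity, the set of a non-input gate is covered by the sets of its two predecessors. For a pair in the set of an input gate $\zeta_{aj}$, both $a$ and one of its neighbors in $V_B$ have color $j$. By (i), $o_a$ is a correct answer on that set.

Combine the dags of all the rectangles below a binary tree that first determines the profile of $\sigma$ and then that of $\tau$. The nodes of this tree carry rectangles. The result is a dag of triangles that solves $S_h$ on $z(\sigma,\tau)$ and has size $(nT)^{O(\log n)}$.

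By Proposition 4 and Theorem A, its size is at least $2^{\Omega(h)}$. Thus
$$\log(nT)=\Omega(h/\log n).$$
Together with (7), this proves the theorem. □

## 6. The classical Mycielski graphs

The usual proof of $\chi(G_{2,k})\geq k$ recolors the graph $k-2$ times. Evaluating one recolored vertex can require twice as many readings at each step. The procedure below avoids this doubling. It resembles the online strategy of Diwan, Kenkre and Vishwanathan [8] for forcing many colors on triangle-free graphs.

Let $H_k$ be the graph on the nonempty subsets of $[k]$ in which $S$ and $S'$, with $\min S<\min S'$, are adjacent exactly when
$$S\cap S'=\{\min S'\}.$$
Sets with the same minimum are not adjacent. Identifying $(S,0)$ with $S$, $(S,1)$ with $S\cup\{k+1\}$, and the apex with $\{k+1\}$ shows that $H_{k+1}=M_2(H_k)$. The graph $H_2$ is an edge together with an isolated vertex. Hence $H_k\to G_{2,k}$ for all $k\geq2$.

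**Proof of Theorem 2.** Pull the color assignment back to $H_k$. It suffices to find a monochromatic edge there.

We proceed in stages $l=k,k-1,\dots,1$. Before stage $l$ we have distinct colors $\gamma_{l+1},\dots,\gamma_k$ and, for each $i>l$:

- a set $J_i$ with $i\in J_i\subseteq\{i,\dots,k\}$;
- for each $j\in J_i$, a vertex $S_{ij}\subseteq J_i$ with minimum $i$, whose color has been read and equals $\gamma_j$.

Stage $l$ maintains a set $J\subseteq\{l+1,\dots,k\}$, initially empty, and repeats the following step. Starting from $B=\emptyset$, scan $J$ in increasing order, and put $j$ into $B$ unless $j\in J_i$ for some $i$ already in $B$. The resulting set satisfies
$$J\subseteq\bigcup_{i\in B}J_i,\qquad B\cap J_i=\{i\}\quad\forall i\in B.$$
Thus $S=\{l\}\cup B$ is adjacent to $S_{ij}$ whenever $i\in B$ and $j\in J_i$. In particular, for every $j\in J$ it has a known neighbor of color $\gamma_j$. Read the color of $S$.

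(a) If it is $\gamma_j$ with $j\in J$, we have found a monochromatic edge.

(b) If it is $\gamma_j$ with $j>l$ and $j\notin J$, set $S_{lj}=S$, add $j$ to $J$, and repeat the step.

(c) Otherwise call it $\gamma_l$, set $S_{ll}=S$ and $J_l=J\cup\{l\}$, and end the stage.

The set $J$ only grows, so in case (c) every $S_{lj}$ is contained in $J_l$, and the invariant is preserved. Stage $l$ reads at most $k-l+1$ vertices. Completing all stages would exhibit $k$ distinct colors. Therefore case (a) occurs within $k(k+1)/2$ readings.

To build the proof tree, first branch on $w_1,w_2,\dots,w_n$, closing a branch as soon as $k$ of them equal 1. This gives at most $(n+1)^k$ branches. In each open branch at most $k-1$ colors have $w_j=1$. The other columns of $x$ vanish by (2), since there are no isolated vertices.

Now simulate the procedure. To read a vertex, branch on its variables for the available colors until one equals 1. There are at most $k$ outcomes, and the outcome in which all are 0 violates (1). A monochromatic edge violates (2). The tree therefore has at most
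$$(n+1)^k\,k^{k(k+1)/2}$$
leaves. Since $n=3\cdot2^{k-2}-1$, this is $n^{O(\log n\log\log n)}$. □

## 7. Final remarks and conclusions

For $r\geq3$ and $k\geq10$, the difficulty of $G_{r,k}$ survives the complete removal of color symmetry in $\mathscr{CP}2$, an exact description of the stable sets of each color, and any choice of split cuts and branching disjunctions. As $k$ grows, passing from two levels to three changes the size of the smallest proof from at most quasi-polynomial to $2^{n^{\Omega(1)}}$. Simonyi and Tardos [18] found a related contrast between the classical construction and those with more levels, for the local chromatic number.

Theorem 1 also bounds resolution refutations of the usual $q$-coloring formula, where $q=k-t$, up to a constant factor. Its clauses, including the at-most-one-color clauses, hold on $\mathscr R_q(G)$ for the model $\mathscr{CP}$, and every resolvent is a split cut.

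The theorem does not cover models with other integer variables, recoloring rules, or arbitrary multicolor inequalities added without a derivation. Some restriction of the last kind is necessary, since $\sum_jw_j\geq k$ is itself a valid inequality.

We leave three questions open. The first is whether the classical Mycielski graphs have proofs of polynomial size. The second is whether the lower bound holds for $4\leq k\leq9$ as $r$ grows. The third is whether, for fixed large $k$ and growing $r$, it is already exponentially hard to prove $\chi(G_{r,k})>3$, the value at which the computations in [14] stop.
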